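\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{deftn}{Definition}
\newtheorem{corol}{Corollary}

\begin{document}

\title{A Short Proof that Pull-or-Wait Dominates Update-or-Wait under Bounded I.I.D. Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A destination node pulls status updates over a channel with random delay and uses them only at query instants. Ildiz, Yavascan, Uysal, and Kartal showed that, for periodic queries, the optimal average age penalty at the queries (the \textit{Pull-or-Wait} problem) is at most the optimal time average age penalty (the \textit{Update-or-Wait} problem) under the same power constraint. We give a short, self-contained proof in the same model: the delays are i.i.d., bounded, and bounded away from zero, the waiting periods have a finite positive cap, and the penalty is continuous, nonnegative, and nondecreasing. We postpone a stationary policy by one random amount, drawn from the equilibrium distribution of its inter-request time. A telescoping sum shows that the expected penalty then equals the time average penalty at every instant after a fixed start-up period. No limit theorem for the age process is needed. The argument applies to every query sequence that is independent of the delays and tends to infinity.
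\end{abstract}

\begin{IEEEkeywords}
Age of information, equilibrium renewal process, pull-based communication, query age of information, update or wait
\end{IEEEkeywords}

\section{Introduction}\label{sect:intro}

Remote monitoring and control applications act on the last measurement that reached them, so their performance depends on how old that measurement is. This quantity is the \textit{age of information} (AoI) \cite{kaul}. In the \textit{Update-or-Wait} (UoW) problem \cite{uow}, a source chooses how long to wait after each delivery so as to minimize the time average of a penalty on the age. Many applications, however, read their data only at certain query instants. In the \textit{Pull-or-Wait} (PoW) problem \cite{pow}, the destination chooses the waiting periods, and the penalty is averaged over those instants.

Theorem~1 of \cite{pow} states that, for bounded i.i.d. delays and periodic queries, the optimal value of the PoW problem never exceeds that of the UoW problem. One cannot prove this by reusing an arbitrary UoW-optimal policy, since its deliveries may be badly aligned with the queries. The next example shows both the obstacle and the remedy.

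\textit{Example 1: Let every delay equal $1$, let the penalty be the age itself, and let the queries occur at times $1,2,3,\dots$ Suppose that an update is delivered at time $0$, the next one is requested at time $w\in(0,1]$, and there is no waiting afterwards. The time average age is $1.5$ for every $w$. Yet every query from the second one on sees the age $2-w$, which can be close to $2$. Now draw $w$ uniformly from $(0,1]$. Then the expected age is $1.5$ at every time $t\ge2$, so the positions of the queries no longer matter.}

This paper answers the following question: can one random postponement do the same when the delays are random? Our contributions, all for the model of Section~\ref{sect:model}, are these:
\begin{itemize}
\item For any stationary waiting rule, we give a postponement that makes the expected penalty equal to the rule's time average at every sufficiently late instant. It respects the cap on the waiting periods and keeps the long-run update rate (Proposition~\ref{prop:flat}).
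\item We combine this identity with Jensen's inequality (Proposition~\ref{prop:reduce}) to prove the theorem of \cite{pow}. The proof covers all query sequences that are independent of the delays and tend to infinity (Theorem~\ref{thm:main}). It uses no result of \cite{pow} or \cite{uow}.
\item As a supplement, we show that for periodic queries the random postponement can be replaced by a constant (Corollary~\ref{cor:det}).
\end{itemize}

Section~\ref{sect:related} reviews earlier work, and Section~\ref{sect:model} sets up the two problems. Section~\ref{sect:analysis} proves the two propositions, from which Section~\ref{sect:dominates} deduces the theorem. Section~\ref{sect:conclusion} concludes.

\section{Related Work}\label{sect:related}

Age measured at the instants of use has been studied as age upon decisions \cite{dong} and as query age of information \cite{holm}; see \cite{survey} for a recent survey. In \cite{dong}, the offset between periodic updates and periodic decisions is already treated as a design variable.

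The closest works are \cite{pow} and \cite{uow}. The idea of shifting a stationary UoW policy in time is due to \cite{pow}. There, an optimal stationary policy is taken from \cite{uow}, and its first waiting period is lengthened by some $x\in[0,T]$, where $T$ is the query period. The existence of a good $x$ is proved in Appendices F--H of \cite{pow}. That proof establishes convergence of the query averages by a case analysis involving finite Markov chains and an equidistribution theorem of Robbins. It then uses lower semicontinuity in $x$, Riemann sums over $x$, and an interchange of limits based on uniform convergence. We keep the shift but draw it from a distribution fitted to the policy rather than to the queries. A single identity then replaces all of these steps. We also spread the shift over several waiting periods, since one lengthened period may exceed the cap.

The distribution we use is the classical initial delay that makes a renewal process stationary \cite[Ch.~XI]{feller}. The resulting expression for the expected penalty is an instance of the Palm inversion formula, which is applied to stationary age processes in \cite{kesidis}. Our contribution is to use this initial delay as a control action. Proposition~\ref{prop:reduce} is a weak form of \cite[Theorems~1 and~2]{uow}, and its two ideas, averaging over stages and convexity, come from there. Its proof is short because the delays are i.i.d. and we do not need an optimum to be attained.

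The comparison of the two problems is also taken up in the conference papers \cite{isit,siu}, whose full texts we have not consulted. We therefore claim no priority for the statement under nonperiodic queries.

\section{System Model and Problem Definition}\label{sect:model}

We use the model of \cite{pow}, with the time origin and the power constraint written out as in \cite{uow}. Update $j\ge0$ is requested at time $R_j$ and delivered at time $D_j=R_j+Y_j$, with $D_0=0$. The next request is made at $R_{j+1}=D_j+Z_j$. The delays $Y_j$ are i.i.d. in $[B_L,B_U]$, where $0<B_L\le B_U<\infty$. We write $Y,Y'$ for two independent copies of a delay. The waiting periods satisfy $Z_j\in[0,M]$, where $0<M<\infty$.\footnote{Positivity of $M$ is part of the UoW formulation in \cite{uow}, and the shift in \cite{pow} requires it too. For $M=0$ neither problem has a decision to make.}

The age is
\begin{equation}
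\Delta(t)=t-R_j,\qquad D_j\le t<D_{j+1}.
\end{equation}
The penalty $g\colon[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. Put $C=2B_U+M$ and $K=g(C)$. Then $\Delta(t)\le C$ and $0\le g(\Delta(t))\le K$ at all times. The queries occur at times $0\le Q_1\le Q_2\le\cdots$, and this sequence is independent of the delays. Periodic queries are the case $Q_k=kT$.

A causal policy $\pi$ chooses $Z_j$ from the history up to $D_j$. As in \cite[Sec.~IV-A]{pow} and \cite[Sec.~IV-A]{uow}, it may randomize, using a random source that is independent of the delays and the queries. In particular, $Y_{j+1}$ is independent of $(Y_j,Z_j)$. The \textit{power constraint} is
\begin{equation}\label{eq:power}
\liminf_{n\to\infty}\frac{E[D_n]}{n}\ge\tau ,
\end{equation}
where $1/\tau$ is the largest allowed update rate, and $\tau=0$ means no constraint. We assume that \eqref{eq:power} can be met, that is, $\tau\le E[Y]+M$. Let $\Pi_\tau$ be the set of causal policies that meet it.

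The \textit{query average} and \textit{time average} age penalties of $\pi$ are
\begin{align}
\bar h(\pi)&=\limsup_{n\to\infty}\frac1n\sum_{k=1}^nE\big[g(\Delta(Q_k))\big],\\
\bar g(\pi)&=\limsup_{n\to\infty}\frac{E\big[\int_0^{D_n}g(\Delta(t))\,dt\big]}{E[D_n]}.
\end{align}
The optimal values of the PoW and UoW problems are, respectively,
\begin{equation}
\bar h_{opt}=\inf_{\pi\in\Pi_\tau}\bar h(\pi),\qquad
\bar g_{opt}=\inf_{\pi\in\Pi_\tau}\bar g(\pi).
\end{equation}

\section{Problem Analysis}\label{sect:analysis}

The penalty accumulated on $[D_j,D_{j+1})$ is $q(Y_j,Z_j,Y_{j+1})$, where
\begin{equation}
q(y,u,y')=\int_y^{y+u+y'}g(a)\,da .
\end{equation}

\begin{deftn}
A \textit{rule} is a Borel function $z\colon[B_L,B_U]\to[0,M]$. For a rule $z$, let
\begin{equation}\label{eq:G}
\mu(z)=E[Y+z(Y)],\quad G(z)=\frac{E[q(Y,z(Y),Y')]}{\mu(z)}.
\end{equation}
\end{deftn}

Thus the stationary policy $Z_j=z(Y_j)$ has mean inter-request time $\mu(z)$ and time average age penalty $G(z)$. We first show how to obtain the value $G(z)$ at every late instant. We then show that rules suffice for the UoW problem.

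\subsection{A Policy with Constant Expected Penalty}

Fix a rule $z$, and write $\mu=\mu(z)$ and $X=Y+z(Y)$. Let $W$ be independent of the delays and the queries, with density
\begin{equation}\label{eq:density}
f(w)=\frac{\Pr(0\le w<X)}{\mu}.
\end{equation}
This integrates to $E[X]/\mu=1$, and $0\le W\le B_U+M$. Fix an integer $m$ with $mM\ge B_U+M$, and define the policy $\pi_z$ by
\begin{equation}\label{eq:policy}
Z_j=\begin{cases}W/m,& 0\le j<m,\\ z(Y_j),& j\ge m.\end{cases}
\end{equation}
It is causal, and all its waiting periods lie in $[0,M]$. For $n\ge m$ we have $E[D_n]=E[D_m]+(n-m)\mu$, so
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}E[D_n]/n=\mu(z).
\end{equation}

\begin{prop}\label{prop:flat}
Let $t_0=mB_U+C$. Under $\pi_z$,
\begin{equation}
E\big[g(\Delta(t))\big]=G(z)\qquad\text{for every }t\ge t_0 .
\end{equation}
\end{prop}

\begin{proof}
For $j\ge m$, put $X_j=Y_j+z(Y_j)$ and $S_j=R_j-W$. Then
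\[
S_m=Y_1+\dots+Y_{m-1},\qquad S_{j+1}=S_j+X_j .
\]
Hence $W$, $S_j$, and $(Y_j,Y_{j+1},\dots)$ are independent. By \eqref{eq:density}, $R_j=S_j+W$ has the density
\[
p_j(r)=E[f(r-S_j)]=\frac1\mu\Pr(S_j\le r<S_{j+1}).
\]
Since $X_j\ge B_L$, the intervals $[S_j,S_{j+1})$ partition $[S_m,\infty)$. As $S_m\le mB_U$, it follows that
\begin{equation}\label{eq:tile}
\sum_{j\ge m}p_j(r)=\frac1\mu\qquad\text{for all }r\ge mB_U .
\end{equation}

Let $t\ge t_0$. Since $D_m\le mB_U+W\le t$, exactly one $j\ge m$ satisfies $D_j\le t<D_{j+1}$. This condition reads
\[
Y_j\le t-R_j<X_j+Y_{j+1},
\]
and under it $\Delta(t)=t-R_j$. Define $\psi(a)=g(a)\Pr(Y\le a<X+Y')$ for $a\in[0,C]$, and $\psi(a)=0$ otherwise. Then
\begin{equation}\label{eq:key}
\begin{split}
E\big[g(\Delta(t))\big]
&\stackrel{(a)}{=}\sum_{j\ge m}E\big[\psi(t-R_j)\big]\\
&\stackrel{(b)}{=}\int_0^C\psi(a)\sum_{j\ge m}p_j(t-a)\,da\\
&\stackrel{(c)}{=}\frac1\mu\int_0^C\psi(a)\,da\stackrel{(d)}{=}G(z).
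\end{split}
\end{equation}
Here (a) holds because $R_j$ is independent of $(Y_j,Y_{j+1})$, and (b) is Tonelli's theorem. Step (c) is \eqref{eq:tile}, which applies since $t-a\ge mB_U$. Step (d) is Tonelli's theorem again, which gives $\int_0^C\psi(a)\,da=E\big[\int_Y^{X+Y'}g(a)\,da\big]$.
\end{proof}

\subsection{Sufficiency of Rules for the UoW Problem}

\begin{prop}\label{prop:reduce}
For every $\epsilon>0$, there is a rule $z$ with $\mu(z)\ge\tau$ and $G(z)\le\bar g_{opt}+\epsilon$.
\end{prop}

\begin{proof}
Choose $\pi\in\Pi_\tau$ with $\bar g(\pi)<\bar g_{opt}+\epsilon$, and define the rules
\[
\zeta_j(y)=E[Z_j\mid Y_j=y],\qquad z_n=\frac1n\sum_{j=0}^{n-1}\zeta_j .
\]
Since $D_n=\sum_{j<n}(Z_j+Y_{j+1})$, we have $\mu(z_n)=E[D_n]/n$. The function $q$ is convex in $u$ because $g$ is nondecreasing. Also, $E[Z_j\mid Y_j,Y_{j+1}]=\zeta_j(Y_j)$ by causality. Two applications of Jensen's inequality give
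\begin{align*}
\frac1n\sum_{j<n}E\big[q(Y_j,Z_j,Y_{j+1})\big]
&\ge\frac1n\sum_{j<n}E\big[q(Y,\zeta_j(Y),Y')\big]\\
&\ge E\big[q(Y,z_n(Y),Y')\big].
\end{align*}
Dividing by $E[D_n]/n$ yields $\limsup_nG(z_n)\le\bar g(\pi)$.

It remains to meet the power constraint exactly. By \eqref{eq:power}, the deficit $\delta_n=\max\{0,\tau-\mu(z_n)\}$ tends to $0$. Since $E[Y]+M\ge\tau$, some convex combination $\tilde z_n\ge z_n$ of $z_n$ and the constant rule $M$ has $\mu(\tilde z_n)=\mu(z_n)+\delta_n\ge\tau$. Passing from $z_n$ to $\tilde z_n$ raises the numerator in \eqref{eq:G} by at most $K\delta_n$ and does not lower the denominator. Thus $G(\tilde z_n)\le G(z_n)+K\delta_n/B_L$, and we may take $z=\tilde z_n$ for a large $n$.
\end{proof}

\section{The PoW Problem Dominates the UoW Problem}\label{sect:dominates}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sect:model}, let the queries be independent of the delays, with $Q_k\to\infty$ almost surely. Then $\bar h_{opt}\le\bar g_{opt}$ under the same power constraint. In particular, this holds for periodic queries with any period $T>0$.
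\end{theorem}

\begin{proof}
Fix $\epsilon>0$ and take $z$ from Proposition~\ref{prop:reduce}. By \eqref{eq:rate}, $\pi_z\in\Pi_\tau$. Under $\pi_z$, the age process is a function of $W$ and the delays, so it is independent of $Q_k$. Conditioning on $Q_k$ and applying Proposition~\ref{prop:flat}, we get
\[
\big|E[g(\Delta(Q_k))]-G(z)\big|\le K\Pr(Q_k<t_0)\longrightarrow0 .
\]
Hence $\bar h_{opt}\le\bar h(\pi_z)=G(z)\le\bar g_{opt}+\epsilon$. Let $\epsilon\to0$.
\end{proof}

This completes the proof of \cite[Theorem~1]{pow}. If one starts from an optimal rule $z$, as \cite{pow} does, then Proposition~\ref{prop:reduce} is unnecessary. In that case $\pi_z$ has the same long-run update rate as $z$, and $\bar h(\pi_z)=\bar g_{opt}$ for all periods $T$ at once.

The policy in \cite{pow} uses no randomization. Theorem~\ref{thm:main} does not ask for this property, but it can be recovered. Let $\pi_{z,w}$ be the deterministic policy \eqref{eq:policy} with $W$ replaced by a constant $w\in[0,B_U+M]$. It also satisfies \eqref{eq:rate}.

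\begin{corol}\label{cor:det}
Let $Q_k=kT$ with $T>0$. For every rule $z$, there is a constant $w\in[0,B_U+M]$ with $\bar h(\pi_{z,w})\le G(z)$. Hence, by Proposition~\ref{prop:reduce}, Theorem~\ref{thm:main} holds for periodic queries even when the PoW problem is restricted to deterministic policies.
\end{corol}

\begin{proof}
The computation \eqref{eq:key} shows that the sampled ages form a stationary sequence, so the ergodic theorem allows us to fix the value of $W$. See the Appendix.
\end{proof}

\section{Conclusions and Future Directions}\label{sect:conclusion}

For bounded i.i.d. delays, one random postponement turns the time average penalty of a stationary rule into its expected penalty at every late instant. Queries that are independent of the delays therefore see that same value, and the dominance of the PoW problem follows.

The policy $\pi_z$ ignores the queries, so the argument does not say how much can be gained by tracking them. Bounding this gain is a natural next step. Another is to treat delays with memory, for which the independence behind \eqref{eq:tile} is not available.

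\appendix[Proof of Corollary~\ref{cor:det}]

We use Birkhoff's ergodic theorem in the following form \cite{durrett}: if $(V_k)$ is a stationary sequence of bounded random variables, then $\frac1n\sum_{k\le n}V_k$ converges almost surely.

Run $\pi_z$, and let $t\ge t_0$. On the event $\{D_j\le t<D_{j+1}\}$ with $j\ge m$, the sequence $(\Delta(t+iT))_{i\ge0}$ equals $\Phi(t-R_j,Y_j,Y_{j+1},\dots)$ for a measurable map $\Phi$ that depends on neither $j$ nor $t$. Let $F$ be a bounded nonnegative measurable function of a sequence. Steps (a)--(c) of \eqref{eq:key} apply to $E[F((\Delta(t+iT))_{i\ge0})]$, with $\psi(a)$ replaced by
\[
E\big[F(\Phi(a,Y_0,Y_1,\dots))\,\mathbf 1\{Y_0\le a<Y_0+z(Y_0)+Y_1\}\big].
\]
The result does not depend on $t$. Hence $V_k=g(\Delta(kT))$, $k\ge t_0/T$, is a bounded stationary sequence, and it has mean $G(z)$ by Proposition~\ref{prop:flat}.

It follows that $\frac1n\sum_{k=1}^ng(\Delta(kT))$ converges almost surely to a random variable $L$, and $E[L]=G(z)$ by bounded convergence. Since $W$ is independent of the delays, Fubini's theorem and bounded convergence give
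\[
\bar h(\pi_{z,w})=E[L\mid W=w]
\]
for almost every $w$ under the law of $W$. The right side has mean $G(z)$, so it is at most $G(z)$ on a set of positive probability. Choose $w$ in this set so that the displayed equality holds. \qed

\end{document}
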